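# Short Proofs for the Distributed Approximation of Maximum Matching and Maximum Independent Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman showed that, for constant $\varepsilon>0$, randomized CONGEST algorithms can $(1+\varepsilon)$-approximate maximum cardinality matching and $(2+\varepsilon)$-approximate maximum weight matching in $O(\log\Delta/\log\log\Delta)$ rounds. Here $\Delta$ is the maximum degree, and weights are polynomially bounded integers. We give a short, self-contained proof of this theorem. Its core is a count of the bids in the auction of Dobzinski, Nisan and Oren, which we rerun on a constant number of random bipartite subgraphs.

Both ratios hold in expectation, and with any fixed probability below one. For cardinality matching in graphs without isolated nodes, we also obtain success probability $1-1/\mathrm{poly}(n)$ for every $\Delta$. The lemma that handles weights also gives short proofs of the same authors' $\Delta$-approximation for maximum weight independent set and $2$-approximation for maximum weight matching.

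## 1 Introduction

We revisit the approximation algorithms of Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman [BCGS17] in the CONGEST model. The network is an $n$-node graph $G$ of maximum degree $\Delta\ge1$, and each edge carries $O(\log n)$ bits per synchronous round. Input weights are integers in $[1,W]$, with $W\le \mathrm{poly}(n)$. Nodes know $n$, $\Delta$ and $W$.

We write $\nu(H)$ for the maximum size of a matching in a graph $H$, and $\nu=\nu(G)$. Logarithms are binary. Inside logarithms, $\Delta$ is replaced by $16$ if it is smaller. Table 1 lists the bounds that we prove. Its last two rows form the main theorem.

| Problem | Ratio | Rounds | Notes |
|---|---|---|---|
| MaxIS / MWM | $\Delta$ / $2$ | $O(\mathrm{MIS}\cdot(1+\log W))$ | deterministic apart from the subroutine |
| MaxIS / MWM | $\Delta$ / $2$ | $O(\Delta+\log^*n)$ | deterministic |
| MWM | $2+\varepsilon$ | $O(\log\Delta/\log\log\Delta)$ | in expectation; with any fixed probability below 1 |
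| MCM | $1+\varepsilon$ | $O(\log\Delta/\log\log\Delta)$ | in expectation; w.h.p. if no node is isolated |

*Table 1: Bounds for maximum weight independent set (MaxIS), maximum weight matching (MWM) and maximum cardinality matching (MCM), with $\varepsilon$ constant. MIS is the time to find a maximal independent set of an induced subgraph or, for MWM, a maximal matching of a subgraph.*

### 1.1 Our Results, Part I: Approximations by Local Ratio

**Theorem 1.1.** *The following hold in the CONGEST model.*

*(a) A $\Delta$-approximation for MaxIS can be found with $\lfloor\log W\rfloor+1$ maximal independent set computations on induced subgraphs, and $O(1)$ further deterministic rounds per computation. The same holds for a $2$-approximation for MWM, using maximal matchings of subgraphs.*

*(b) Both approximations can be found deterministically in $O(\Delta+\log^*n)$ rounds.*

These algorithms are essentially those of [BCGS17, Section 2]. We write them as one recursion, whose correctness follows from two inequalities. No general simulation of the line graph is needed.

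### 1.2 Our Results, Part II: Approximations in Optimal Time

**Theorem 1.2 (Main theorem).** *Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $c\ge2$. Each guarantee below is achieved by a randomized CONGEST algorithm that always stops within $O(\log\Delta/\log\log\Delta)$ rounds and always outputs a matching $M$.*

*(a) $\mathbb E|M|\ge\nu/(1+\varepsilon)$. Messages have $O(1)$ bits, and the hidden factor in the round bound is $2^{O(1/\varepsilon)}$.*

*(b) For edge weights $w$ with optimum $\mathrm{OPT}$, we have $w(M)\ge \mathrm{OPT}/(2+\varepsilon)$ both in expectation and with probability at least $1-\delta$. The hidden factor is $O(\log\frac{3}{\varepsilon\delta})$.*

*(c) If $G$ has no isolated nodes, then $|M|\ge\nu/(1+\varepsilon)$ with probability at least $1-n^{-c}$.*

Parts (a) and (b) are the time-optimal results of [BCGS17, Theorem B.12 and Appendix B.1]. That paper also asserts a high probability bound for the unweighted ratio $2+\varepsilon$, in its Theorem 3.2. Davies-Peck [Dav26, Section 2.2] points out that the argument for this assertion fails for large $\Delta$. Part (c) proves it, with ratio $1+\varepsilon$, for graphs without isolated nodes, and so for every connected network.

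**Method outline.** In a bipartite graph, each unmatched node on one side bids for a random cheapest neighbor. Each neighbor that receives bids accepts one and raises its price. For any threshold $K$, either a bid causes a price increase with probability at least $1/K$, or the bidder's set of cheapest neighbors shrinks by a factor of $K$. Neither can happen often. Hence few nodes of an optimal matching bid in a typical iteration, and then the prices certify that the current matching is nearly maximum.

In a general graph, we draw a random bipartite subgraph that contains the current matching, and run the auction on it from scratch. A linear recurrence bounds the expected distance from the optimum.

### 1.3 Related Work

**Earlier proofs.** The proof in [BCGS17] accelerates a nearly-maximal independent set algorithm and extends it to hypergraphs of augmenting paths. It simulates the result by counting paths with attenuated probabilities, and deactivates nodes to restore maximality.

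A shorter proof can now be assembled from two separate algorithms. The first is a fast constant approximation, such as the proposal algorithm of [BCGS17, Appendix B.4] or the fractional algorithm sketched in [Dav26]. The second boosts it to ratio $1+\varepsilon$. Ghaffari and Portmann [GP23] give such a reduction, treating bipartite graphs and a maximal matching subroutine first and then removing both assumptions. More involved reductions have polynomial dependence on $1/\varepsilon$ [FMU22, MS25]. For bipartite graphs, Assadi, Liu and Tarjan [ALT21] give an auction-based reduction, simplified in [KNWW26]. It computes a maximal matching in each iteration, so it must first be adapted to an approximate subroutine to meet the present time bound.

Our proof removes this nesting. One argument, about as long as the analysis of the proposal algorithm alone, gives ratio $1+\varepsilon$ in bipartite graphs. There is no inner matching subroutine and no error from non-maximality to track. The algorithm for part (a) never searches for a path.

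**Sources of the ideas.** The auction is that of Dobzinski, Nisan and Oren [DNO14], and goes back to [DGS86]. They prove an $O(\log n/\varepsilon^2)$ bound by counting price increases and shrinking demand sets. We run their count with the unbalanced threshold $K$, which is used for the ratio $2+\varepsilon$ in [BCGS17, Appendix B.4].

Random bipartitions are due to Lotker, Patt-Shamir and Pettie [LPP15]. Faour, Fuchs and Kuhn [FFK21] apply a black-box approximation to the sampled graph, as we do. Orienting each matched edge at random, as in McGregor [McG05], lets the sample contain the whole matching.

The passage to weights follows [LPR09, LPP15], and Lemma 2.1 is a form of the local ratio technique [BBFNS01]. We prove all of these steps below. Parts (a) and (b) of Theorem 1.2 use no outside result, and part (c) uses only McDiarmid's inequality.

## 2 MaxIS approximation

Sections 3.1 and 3.2, which prove Theorem 1.2(a), do not depend on this section.

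### 2.1 A single local ratio step

Let $F$ be a graph with integer node weights $w$, possibly negative. Let $\mathrm{OPT}(w)\ge0$ be the maximum weight of an independent set. Suppose that no closed neighborhood $N[v]$ contains more than $\beta$ independent nodes. For $F=G$ we take $\beta=\Delta$. For the line graph of $G$, whose independent sets are the matchings of $G$, we take $\beta=2$.

For independent sets $S$ and $J$, define
$$w_S(v)=w(v)-w(S\cap N[v]),\qquad S\triangleleft J=J\cup(S\setminus N[J]).$$
Thus $S\triangleleft J$ is the independent set obtained by inserting $J$ into $S$ and evicting the nodes in conflict.

**Lemma 2.1.** *If $w\ge0$ on $S$, then*
$$w(S\triangleleft J)\ge w(S)+w_S(J)\qquad\text{and}\qquad \mathrm{OPT}(w)\le\beta\,w(S)+\mathrm{OPT}(w_S).$$

*Proof.* The first inequality follows from $w(S\cap N[J])\le\sum_{v\in J}w(S\cap N[v])$. For the second, every independent set $I$ satisfies
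$$w(I)=w_S(I)+\sum_{u\in S}w(u)\,|I\cap N[u]|\le \mathrm{OPT}(w_S)+\beta\,w(S).\qquad\square$$

Both $w_S$ and $S\triangleleft J$ can be computed in $O(1)$ rounds. This also holds for matchings, where both endpoints of an edge store its weight. Each node announces the weight of its single $S$-edge, if it has one, and whether it has a $J$-edge.

### 2.2 Distributed approximation by recursion

> **The Local Ratio Algorithm $\mathrm{LR}(w)$.** Choose an independent set $S$ of nodes of positive weight, and return $S\triangleleft\mathrm{LR}(w_S)$. At a predetermined depth, where no positive weight remains, return $\emptyset$.

By Lemma 2.1 and induction, the output is a $\beta$-approximation. It remains to choose the sets $S$ so that the depth is small. Note that weights never increase.

*Proof of Theorem 1.1.* (a) For $i=\lfloor\log W\rfloor,\dots,0$, let $S$ be a maximal independent set among the nodes of $F$ of current weight at least $2^i$. Each of these nodes then loses at least $2^i$. So if all weights were below $2^{i+1}$, they are now below $2^i$. After $i=0$, none is positive.

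(b) For MaxIS, compute a proper $(\Delta+1)$-coloring, which takes $O(\Delta+\log^*n)$ deterministic CONGEST rounds [BEK14]. At depth $i$, let $S$ consist of the positive nodes of color $i$. Their weights become zero.

For MWM, we use the decomposition of [PR01]. Direct every edge to its endpoint of larger identifier. For each $j\le\Delta$, the $j$-th outgoing edges of the nodes form a rooted forest. Color all these edge-disjoint forests properly with three colors, in parallel, in $O(\log^*n)$ rounds [CV86, PR01]. Group the edges by their forest and the color of their parent endpoint. This gives $3\Delta$ groups, each a union of disjoint stars. At depth $i$, let $S$ contain a heaviest edge of each star in group $i$, provided its weight is positive. No positive edge remains in that group. $\square$

If the subroutine in (a) fails with probability at most $p$, the algorithm fails with probability at most $p(\lfloor\log W\rfloor+1)$. Both subroutines can be run in $O(\log n)$ rounds with high probability [Lub86, II86].

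## 3 Time-Optimal Matching via an Auction

Throughout this section, let
$$K=\sqrt{\log\Delta},\qquad \tau=K+1+\log_K\Delta=O\!\left(\frac{\log\Delta}{\log\log\Delta}\right).$$

### 3.1 A fast $(1+\varepsilon)$-approximation in bipartite graphs

Let $H$ be a bipartite subgraph of $G$ with sides $A$ and $B$, where every node knows its side. Isolated nodes of $H$ take no part. Let $k$ be a positive integer.

> **The Auction.** Start with $M=\emptyset$ and price $p(b)=0$ for every $b\in B$. For $a\in A$, let $m(a)$ be the lowest current price among its neighbors, and let $D(a)$ be the set of neighbors with that price. Repeat $T=\lceil k^2\tau\rceil$ times:
>
> 1. Every unmatched $a\in A$ with $m(a)<k$ bids for a uniformly random node of $D(a)$.
> 2. Every $b\in B$ that receives a bid drops its current mate, if any, is matched to one of its bidders, and increases $p(b)$ by $1$.

An iteration takes $O(1)$ rounds. Messages have $O(1)$ bits, since they only signal a bid, an acceptance, a drop or a price increase.

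**Lemma 3.1.** *The auction outputs a matching of expected size at least $(1-2/k)\,\nu(H)$.*

*Proof.* Put $\mu=\nu(H)$ and fix a maximum matching $M^*$ of $H$. Let $Z_t$ be the number of nodes of $A$ that are covered by $M^*$ and bid in iteration $t$. Prices never exceed $k$, and a node of $B$ is matched exactly when its price is positive. Hence $|M|$ never decreases, and there are at most $k\mu$ price increases in total.

*Few bids imply a large matching.* Consider the start of iteration $t$. Give each $b\in B$ the value $p(b)$, each matched $a\in A$ the value $k-m(a)$, and each unmatched $a\in A$ the value $0$. All values are nonnegative.

If $ab\in M$, then $p(b)\le m(a)+1$. Indeed, this held when $a$ won $b$, and since then $p(b)$ has not changed and $m(a)$ has not decreased. Unmatched nodes have value $0$, so the values sum to at most $(k+1)|M|$.

If $ab\in M^*$ and $a$ does not bid, then $a$ is matched or $m(a)=k$. In both cases $a$ has value $k-m(a)$, while $b$ has value at least $m(a)$. Summing over these edges gives
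$$k(\mu-Z_t)\le(k+1)|M|\le k|M|+\mu.$$
So the final matching $M_{\rm out}$ satisfies, for every $t$,
$$\mu-|M_{\rm out}|\le \mu/k+Z_t.\tag{1}$$

*There are few bids.* Reveal the bids of each iteration one by one, in a fixed order. Just before revealing the bid of $a$, call it *open* if at least a $1/K$ fraction of $D(a)$ has not yet received a bid in this iteration. Otherwise call it *crowded*.

Given everything revealed earlier, an open bid is the first bid for its target in this iteration with probability at least $1/K$. First bids correspond one-to-one to price increases. So the expected number of open bids in the whole run is at most $Kk\mu$.

After an iteration in which $a$ makes a crowded bid, less than a $1/K$ fraction of $D(a)$ keeps its price. While $m(a)$ stays the same, $D(a)$ is nonempty, has at most $\Delta$ members and gains no new ones. So $a$ makes at most $1+\log_K\Delta$ crowded bids for each of the $k$ values of $m(a)$ at which it can bid.

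We count all open bids, and the crowded bids of the $\mu$ nodes of $A$ covered by $M^*$. This gives
$$\sum_{t=1}^T\mathbb E Z_t\le Kk\mu+(1+\log_K\Delta)\,k\mu=k\mu\tau .$$
Averaging (1) over $t$ yields $\mu-\mathbb E|M_{\rm out}|\le\mu/k+k\mu\tau/T\le2\mu/k$. $\square$

### 3.2 A fast $(1+\varepsilon)$-approximation in general graphs

An *$M$-augmenting path* joins two nodes unmatched by $M$ and alternates between edges outside and inside $M$. Exchanging the two kinds of edges along it enlarges $M$ by one. The following count is standard [HK73].

**Observation 3.2.** *Let $M,M'$ be matchings of $G$, and let $s\ge1$. At least $|M'|-|M|-\nu/s$ components of the symmetric difference $M\oplus M'$ are $M$-augmenting paths with at most $s$ edges of $M'$.*

*Proof.* The components are alternating paths and cycles. A component has more edges of $M'$ than of $M$ only if it is an $M$-augmenting path, and then it has exactly one more. So there are at least $|M'|-|M|$ such paths. At most $\nu/s$ of them contain more than $s$ edges of $M'$. $\square$

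Set $s=\lceil6/\varepsilon\rceil$ and $k=2s\,2^s$.

> **The Algorithm for General Graphs.** Start with $M=\emptyset$ and repeat the following stage $k$ times:
>
> 1. Every unmatched node joins $A$ or $B$ by a fair coin. For every edge of $M$, one fair coin decides which endpoint joins $A$, and the other joins $B$.
> 2. Let $H$ consist of all edges of $G$ between $A$ and $B$. Run the auction on $H$ from scratch, and replace $M$ by its output.

The coin of a matched edge is tossed by the endpoint that bid for it.

*Proof of Theorem 1.2(a).* The algorithm uses $O(1)$-bit messages and $O(k^3\tau)=2^{O(1/\varepsilon)}\tau$ rounds.

Condition on the matching $M$ at the start of a stage, and let $d=\nu-|M|$ be its *deficit*. Apply Observation 3.2 with a maximum matching $M'$. It gives at least $d-\nu/s$ node-disjoint augmenting paths, each with at most $s$ edges outside $M$.

A path with $j$ such edges has two unmatched ends and $j-1$ matched edges, so its sides are decided by $j+1$ coins. Two of the outcomes place the whole path in $H$. This has probability $2^{-j}\ge2^{-s}$. Since $H$ always contains $M$,
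$$\mathbb E\,\nu(H)\ge|M|+2^{-s}(d-\nu/s).$$

By Lemma 3.1, the auction falls short of $\nu(H)$ by at most $2\nu/k=2^{-s}\nu/s$ in expectation. The next deficit $d'$ therefore satisfies
$$\mathbb E\,d'-2\nu/s\le(1-2^{-s})\,(d-2\nu/s).$$
After $k$ stages, the expected deficit is at most $2\nu/s+e^{-2s}\nu\le3\nu/s\le\varepsilon\nu/2$. Finally, $1-\varepsilon/2\ge1/(1+\varepsilon)$. $\square$

Part (c) follows from part (a) by a black-box amplification, given in Appendix A.

### 3.3 A fast $(2+\varepsilon)$-approximation for weighted graphs

**Lemma 3.3.** *For polynomially bounded integer edge weights $w$, possibly negative, one can find in $O(\tau)$ rounds a matching $J$ of positive edges with $\mathbb E\,w(J)\ge\mathrm{OPT}(w)/24$.*

*Proof.* For $i\ge0$, let $G_i$ consist of the edges with weight in $[4^i,4^{i+1})$, and round these weights down to $4^i$. The graphs $G_i$ are edge-disjoint, so we can run Theorem 1.2(a) with $\varepsilon=1$ on all of them at once. Let $M_i$ be the outputs, and let $X=\sum_i4^i|M_i|$. Then
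$$\mathrm{OPT}(w)\le\sum_i4^{i+1}\nu(G_i)\le8\,\mathbb EX .$$

Each node announces the highest class in which it is matched. We discard every edge of $\bigcup_iM_i$ that touches an edge of this union from a higher class. The remaining edges form a matching $J$. An edge of $M_j$ touches at most two edges of each $M_i$, so it discards rounded weight at most $2\sum_{i<j}4^i\le\frac23\,4^j$. Hence $w(J)\ge X/3$. $\square$

*Proof of Theorem 1.2(b).* We use the notation of Section 2.1 on the line graph. Start with $M=\emptyset$. In each step, apply Lemma 3.3 to the weights $w_M$ to get $J$, and replace $M$ by $M\triangleleft J$.

Let $g=\max\{0,\mathrm{OPT}-2w(M)\}$ and $R=\mathrm{OPT}(w_M)$. By Lemma 2.1, $R\ge g$, and the step increases $w(M)$ by at least $w_M(J)\ge0$. If $g=0$, it therefore stays $0$.

Otherwise put $\theta=w_M(J)/R\in[0,1]$, so that $\mathbb E[\theta\mid M]\ge1/24$. The weight of $M$ grows by at least $\theta g$, so the new value of $g$ is at most $(1-\theta)g$. After $\lceil24\ln\frac3{\varepsilon\delta}\rceil$ steps we have $\mathbb E\,g\le\delta\varepsilon\,\mathrm{OPT}/3$.

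Thus $g\le\varepsilon\,\mathrm{OPT}/3$ holds in expectation and, by Markov's inequality, with probability at least $1-\delta$. The claim follows because $w(M)\ge(\mathrm{OPT}-g)/2$ and $(1-\varepsilon/3)/2\ge1/(2+\varepsilon)$. $\square$

## 4 Discussion

The dependence on $\Delta$ in Theorem 1.2 comes from balancing $K$ against $\log_K\Delta$ in Lemma 3.1. As a function of $\Delta$ alone it is optimal, by the lower bound of [KMW16]. Our proof bypasses the nearly-maximal independent set algorithm and the local aggregation framework of [BCGS17], and does not reprove these tools.

For bipartite graphs with known sides, the dependence on $\varepsilon$ is $O(1/\varepsilon^2)$. For general graphs it is $2^{O(1/\varepsilon)}$, as in [BCGS17]. It would be interesting to reach the polynomial dependence of [FMU22, MS25] with an argument of similar length.

## A The High Probability Bound

We use McDiarmid's inequality [McD89]. If $f$ is a function of $n$ independent variables, and changing any one of them changes $f$ by at most $b$, then for every $x>0$,
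$$\Pr[f\le\mathbb Ef-x]\le\exp\!\big(-2x^2/(nb^2)\big).$$

*Proof of Theorem 1.2(c).* Let $\eta=\varepsilon/6$. Let $\mathcal A$ be the algorithm of part (a) with accuracy $\eta$, whose expected deficit is at most $\eta\nu$. It suffices to reach deficit at most $3\eta\nu$ with probability at least $1-n^{-c}$. Let $n_0$ be a sufficiently large constant, depending on $\varepsilon$ and $c$.

**Small degrees.** Suppose that $n\ge n_0$ and $\log\Delta\le(\log n)^{1/3}$. We run $\mathcal A$ once. Since no node is isolated, every node has a neighbor covered by a given maximum matching. Hence $\nu\ge n/(2\Delta)=n^{1-o(1)}$.

The algorithm takes $r=O(\log\Delta)$ rounds. So the random string of one node affects the outputs of at most $(\Delta+1)^r=2^{O(\log^2\Delta)}=n^{o(1)}$ nodes. Apply McDiarmid's inequality to $|M|$ with $x=\eta\nu$. The deficit exceeds $2\eta\nu$ with probability at most $\exp(-n^{1-o(1)})\le n^{-c}$.

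**The remaining case.** Let $h=\lceil\log(c\log n)\rceil$. We run $2^h$ independent copies of $\mathcal A$ at once. Each uses $O(1)$-bit messages, so together they fit in $O(\log n)$ bits. By Markov's inequality, each copy has deficit at most $2\eta\nu$ with probability at least $1/2$. So at least one copy does, with probability at least $1-n^{-c}$.

We now combine the outputs without identifying the good one. Put $\ell=\lceil h/\eta\rceil$. To *merge* two matchings $M$ and $M'$, augment $M$ along all components of $M\oplus M'$ that are $M$-augmenting paths with at most $\ell$ edges of $M'$. The result has size at least $|M|$, and by Observation 3.2 at least $|M'|-\nu/\ell$.

A merge takes $O(\ell)$ rounds with $O(1)$-bit messages. Each node covered by $M'$ but not by $M$ sends a token along its component for at most $2\ell-1$ steps. If the token reaches another node not covered by $M$, it returns and marks the path. All marked paths are then augmented.

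Merge the $2^h$ outputs in pairs along a binary tree of depth $h$, performing the merges of each level at once. The final matching is smaller than the best output by at most $h\nu/\ell\le\eta\nu$, as required.

The merges take $O(h^2)$ rounds. This is constant if $n<n_0$. Otherwise $\log\Delta>(\log n)^{1/3}$, so $h^2=O((\log\log\Delta)^2)=O(\log\Delta/\log\log\Delta)$. $\square$
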